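# Online Transfer Learning and Universal Portfolios: Optimal Regret in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian mixture strategy is the benchmark for online transfer learning, but each of its predictions integrates over a posterior that depends on all past samples. We give a fast replacement for models whose likelihood is affine in the parameter. Without source data, this class contains Cover's portfolio selection problem. For that problem, with $d+1$ assets and $n\ge d$ rounds, our deterministic algorithm has the minimax regret $O(d\log(e+n/d))$ and uses $O(d^2\log(n+1))$ amortized operations per round, with no assumption on the returns. To our knowledge, all earlier algorithms with optimal regret have a cost per round at least linear in $n$. A randomized variant also needs only $O(d^2\log(n+1))$ memory. With source data, we bound the regret on every sequence by a source–target mismatch term plus the logarithm of a ratio of information determinants. For i.i.d. data, this recovers the growing terms of the regret of the mixture strategy up to a factor arbitrarily close to one.

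**Key Words:** Online transfer learning, Mixture strategy, Universal portfolio, Logarithmic loss, Negative transfer

## 1 Introduction

A learner that predicts a stream of *target* samples often holds data from a related *source* task. Wu, Manton, Aickelin and Zhu (2021) studied this situation through the mixture strategy, which places a joint prior on the parameters of both tasks and predicts with the posterior. They identified its expected regret with a conditional mutual information. For large i.i.d. samples, this is half the logarithm of a ratio of Fisher information determinants, plus a constant that depends on the prior.

Two difficulties remain. First, the posterior is expensive to compute, and their guarantees do not cover the fast approximation that they propose. Second, the analysis is asymptotic and needs i.i.d. data. They leave efficient strategies for other data as future work.

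The first difficulty is present even without source data. When the model is an unknown mixture of $d+1$ given predictors, the mixture strategy is the universal portfolio of Cover (1991). Attaining its regret with a fast algorithm is a long-standing problem in online learning (van Erven et al., 2020).

In this work, we address both difficulties for affine likelihoods. We approximate each loss by a quadratic that is deliberately too flat, and we correct an old approximation only when it has become inaccurate. Every correction turns out to *lower* the regret bound by a constant. After $O(d\log n)$ corrections the learner is ahead of every fixed parameter and can restart at no cost. Past samples therefore need to be read only rarely.

### 1.1 Related Work

#### Online Transfer Learning

Zhao et al. (2014) introduced online transfer learning for linear classifiers. The Bayesian analysis of Wu et al. (2021) builds on Clarke and Barron (1990) and Merhav and Feder (1998). Bondaschi and Gastpar (2026) relate minimax regret with training data to conditional mutual information, and Ohn (2026) studies online learning with approximate posteriors. Hanneke and Kpotufe (2024) give batch procedures that adapt to the relevance of the source.

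#### Universal Prediction and Portfolio Selection

The minimax regret of portfolio selection equals that of coding over $d+1$ symbols (Ordentlich and Cover, 1998). It has order $d\log(e+n/d)$ for $n\ge d$ (Orlitsky and Santhanam, 2004). The table lists the main algorithms known to us. Here $G$ bounds the gradients, which can be arbitrarily large in this problem, and $\tilde O$ hides logarithms.

| Method | Regret order | Cost per round |
|---|---|---|
| Cover (1991); Kalai and Vempala (2002) | $d\log n$ | $\mathrm{poly}(d,n)$ |
| Online Newton step (Hazan et al., 2007) | $Gd\log n$ | $\mathrm{poly}(d)$ |
| Soft-Bayes (Orseau et al., 2017) | $\sqrt{dn\log d}$ | $O(d)$ |
| Ada-BARRONS (Luo et al., 2018) | $d^2\log^4n$ | $\tilde O(d^{2.5}n)$ |
| Mhammedi and Rakhlin (2022) | $d^2\log^5n$ | $\tilde O(d^3)$ |
| BISONS (Zimmert et al., 2022) | $d^2\log^2n$ | $\tilde O(d^3)$ |
| VB-FTRL (Jézéquel et al., 2022) | $d\log n$ | $\tilde O(d^2n)$ |
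| **This paper** | $d\log n$ | $O(d^2\log n)$ amortized |

Van Erven et al. (2020) asked whether following the leader with a logarithmic barrier has optimal regret. Zimmert et al. (2022) showed that it does not.

#### Algorithmic Ideas

Flattened quadratic approximations come from the online Newton step. Restarts paid for by negative regret are due to Luo et al. (2018) and are central to BISONS. VB-FTRL regularizes with a log-determinant, which we use only in the analysis. Lazy rank-one updates go back to Karmarkar (1984), and the dual-ascent view of regret to Shalev-Shwartz and Singer (2007). Our randomized variant uses online leverage sampling (Cohen et al., 2016; Calandriello et al., 2017), and our stochastic bound uses leave-one-out stability, as in Koren and Levy (2015). The new ingredient is the correction of individual past losses, with a gain that pays both for the lost curvature and for the computation.

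### 1.2 Contributions

- We attain optimal portfolio regret deterministically in nearly quadratic amortized time. The result extends to exp-concave losses on polytopes without any gradient bound (Theorem 1 and Corollary 1).
- We show that $O(d\log n)$ stored samples suffice for expected portfolio regret $O(d\log n)$ (Theorem 2).
- We give finite-sample transfer guarantees for the deterministic algorithm, on arbitrary sequences and in expectation (Theorems 3 and 4).

Section 2 sets up the problem, Section 3 states the results, and Section 4 describes the algorithms. Section 5 concludes, and Section 6 contains the proofs.

## 2 Problem Formulation

Logarithms are natural, and $\preceq$ is the positive semidefinite order. The vector $\theta\in\mathbb R^d$ collects all unknown parameters, whether shared, source-specific or target-specific.

**Assumption 1 (Parameter Set).** The set $\Lambda=\{\theta:b_l(\theta)\ge0,\ l=1,\dots,k\}$ is bounded and has nonempty interior, where the $b_l$ are nonconstant affine functions.

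Thus $k\ge d+1$, and $k=O(d)$ for simplices, boxes and their products. Constraints that couple the two tasks express prior knowledge about their relation.

**Assumption 2 (Affine Likelihoods).** The likelihood of each sample is an affine function of $\theta$ that is nonnegative on $\Lambda$ and not identically zero.

We call such functions *admissible*. They are positive in the interior of $\Lambda$. A likelihood may depend on covariates and on earlier samples. Examples include multinomial models, finite Markov chains, mixtures of pretrained predictors, and label shift with known class-conditional densities.

#### Online Transfer Learning

The learner is given source likelihoods $h_1,\dots,h_m$ and the horizon $n$. In round $i$ it chooses $x_i\in\Lambda$, receives the target likelihood $f_i$, and loses $-\log f_i(x_i)$. Its regret against $\theta$ is
$$
R_n(\theta)=\sum_{i=1}^n\log\frac{f_i(\theta)}{f_i(x_i)}.
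$$
The mixture strategy is of this form, with $x_i$ the posterior mean. Portfolio selection is the case where $m=0$, $\Lambda$ is a simplex, and $f_i(\theta)$ is the return of portfolio $\theta$.

#### Prior and Computational Model

Fix $\gamma\in(0,1/2]$ and set
$$
\lambda=1-\gamma,\qquad \varepsilon=\frac{\gamma}{10},\qquad w=\frac{4096}{\gamma^4},\qquad \kappa=\frac{\gamma^3}{1600}.
$$
We use the Dirichlet-type prior $\omega\propto\prod_l b_l^{\,w}$. Up to constants, the negative logarithms of the prior, the source posterior and the final posterior are
$$
F_0=-w\sum_{l=1}^k\log b_l,\qquad F_s=F_0-\sum_{i=1}^m\log h_i,\qquad F_{st}=F_s-\sum_{i=1}^n\log f_i .
$$
Let $\hat\theta_0$ and $\hat\theta_s$ be the unique minimizers of $F_0$ and $F_s$. Both are interior points, and we take them as inputs. On the simplex, $\hat\theta_0$ is the uniform vector. The point $\hat\theta_s$ is the pretrained source estimate, and the fast algorithm of Wu et al. also starts from such an estimate.

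We count arithmetic operations and comparisons on real numbers. Constants in $O(\cdot)$ depend only on $\gamma$ unless stated otherwise.

## 3 Main Results

### 3.1 Optimal Regret without Source Data

**Theorem 1 (Regret and Running Time).** Let $m=0$. Under Assumptions 1 and 2, the deterministic Algorithm 1 satisfies, on every sequence,
$$
\max_{\theta\in\Lambda}R_n(\theta)\le \bar R:=2wk\log(e+n/k).
$$
It uses $O\big((n+k)\,kd\log(n+k)\big)$ operations in total.

Taking $k=d+1$ and $\gamma=1/2$ gives the portfolio result stated in the abstract. Because the algorithm is deterministic, it also handles losses beyond the logarithmic one.

**Corollary 1 (Exp-concave Losses).** Let $\ell_1,\dots,\ell_n$ be differentiable in the interior of $\Lambda$, with each $e^{-\alpha\ell_i}$ concave on $\Lambda$ for some $\alpha>0$. Regret at most $\bar R/\alpha$ is attainable with one gradient per round and the running time of Theorem 1.

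Algorithm 1 stores past samples, and its cost per round is amortized. Randomization bounds both the memory and the cost of every single round.

**Theorem 2 (Bounded Memory).** Let $m=0$ and $\gamma=1/4$. For every sequence fixed in advance, Algorithm 2 satisfies
$$
\mathbb E\max_{\theta\in\Lambda}R_n(\theta)\le3wk\log(e+n).
$$
It stores $O(kd\log(e+n))$ numbers and uses $O(k^2d\log^2(e+n))$ operations in any one round. Its expected total cost obeys the bound of Theorem 1.

### 3.2 Information-theoretic Bounds for Transfer

Let $\Delta(\theta)=F_s(\theta)-F_s(\hat\theta_s)$. This measures how strongly the prior and the source data disfavor $\theta$.

**Theorem 3 (Transfer on Individual Sequences).** Under Assumptions 1 and 2, for all source and target sequences and every interior $\theta$, Algorithm 1 satisfies
$$
R_n(\theta)\le(1+\gamma)\Delta(\theta)+\frac1{2(1-\gamma)}\log\frac{\det\nabla^2F_{st}(\theta)}{\det\nabla^2F_s(\theta)}+4\gamma d .
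$$
It uses $O\big((m+n+k)\,kd\log(n+k)\big)$ operations in total.

For random data, fix an interior point $\theta^*$. With all derivatives evaluated there, define
$$
J_0=\nabla^2F_0,\qquad J_s=\sum_{i=1}^m\mathbb E\frac{\nabla h_i\nabla h_i^\top}{h_i^2},\qquad J_t=\sum_{i=1}^n\mathbb E\frac{\nabla f_i\nabla f_i^\top}{f_i^2}.
$$

**Theorem 4 (Expected Regret).** Suppose in addition that the source samples $Z_i$ are independent and $h_i(\theta)=p_{i,\theta}(Z_i)$, where $p_{i,\theta}$ is a probability density for each $\theta\in\Lambda$ and $Z_i\sim p_{i,\theta^*}$. The target process may be arbitrary. Then, for all $m$ and $n$,
$$
\mathbb E R_n(\theta^*)\le\frac1{2(1-\gamma)}\log\frac{\det(J_0+J_s+J_t)}{\det(J_0+J_s)}+(1+\gamma)\log\frac{\omega(\hat\theta_0)}{\omega(\theta^*)}+6d .
$$

**Remark 1.** For well-specified i.i.d. data, $J_s$ and $J_t$ are $m$ and $n$ times the Fisher matrices of the two tasks. Fix the model and $\theta^*$, and let each Fisher matrix be nonsingular on its task's parameters. As $m,n\to\infty$, half the log-determinant above agrees, up to a bounded term, with the expansion in Theorem 10 of Wu et al. (2021). Thus Algorithm 1 attains the growing terms of that expansion within the factor $1/(1-\gamma)$. We do not match its constant term.

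**Remark 2.** In time-variant transfer learning with known episodes, Theorem 3 applies to each episode, with earlier samples serving as source data. The resulting bounds add.

### 3.3 Negative and Positive Transfer

Theorem 3 guarantees positive transfer when the source supplies curvature in the directions relevant to the target while $\Delta$ stays small. A misleading source makes $\Delta$ large, and can give even the exact mixture strategy linear regret (Wu et al., 2021, Proposition 2). The standard two-expert mixture prevents this at the same order of cost.

**Proposition 1 (Bounded Negative Transfer).** Two copies of Algorithm 1, with and without the source data, can be combined so that the total loss exceeds that of the better copy by at most $\log2$. The bounds of Theorems 1 and 3 then hold simultaneously, each increased by $\log2$.

### 3.4 Bernoulli Example

Let the source and target be i.i.d. Bernoulli with means $\theta_s$ and $\theta_t$, believed to satisfy $|\theta_s-\theta_t|\le c$. Here $d=2$ and $k=6$. Suppose the true pair is interior, and let $I_s,I_t$ be the Fisher informations of one sample.

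The two coupling constraints give $J_0\succeq(2w/c^2)(1,-1)^\top(1,-1)$. Hence the determinant ratio in Theorem 4 is at most
$$
1+nI_t\Big(\frac1{mI_s}+\frac{c^2}{2w}\Big).
$$
If the true means lie in $[1/4,3/4]$ and differ by at most $c/2$, the prior term is bounded uniformly in $c$. The expected regret is then $O(1)$ for all $n\le\min(m,c^{-2})$. If the belief is wrong, Proposition 1 still gives regret $O(\log(e+n))$ against every target mean.

## 4 Algorithms

### 4.1 Deterministic Algorithm

The algorithm runs in *epochs*. Within an epoch it keeps a list of *terms*. Term $j$ consists of an admissible function $q_j$, a weight $w_j\ge1$, and an *anchor* $s_j>0$ at which the logarithm is expanded. The *facet terms* are the functions $b_l$ with weight $w$. All others are *data terms*.

Write $g_j=q_j/s_j$ and define
$$
F=A-\sum_jw_j\log q_j,\qquad H=\sum_jw_j\nabla g_j\nabla g_j^\top,
$$
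$$
M=A+\sum_jw_j\Big[-\log s_j-(g_j-1)+\frac\lambda2(g_j-1)^2\Big].
$$
The affine function $A$ is zero in Algorithm 1. The quadratic $M$ has Hessian $\lambda H$, and it is flatter than the second-order expansion of $F$ because $\lambda<1$. The learner predicts with the minimizer $x$ of $M$.

> **Algorithm 1 (Re-anchored Newton Updating).** Let $N=\lceil\bar R/\kappa\rceil$.
>
> *To start an epoch,* take the facet terms and, in the first epoch only, the source likelihoods with weight 1. Set $x=\hat\theta_s$ in the first epoch and $x=\hat\theta_0$ afterwards. Set $s_j=q_j(x)$, $A=0$, and a counter $E=0$.
>
> *In round $i$:*
>
> 1. Predict $x_i=x$ and receive $f_i$. Let $a=\nabla f_i/f_i(x_i)$.
> 2. *Insert* $f_i$ with weight 1 and anchor $f_i(x_i)$. Set $H\leftarrow H+aa^\top$, and then $x\leftarrow x+H^{-1}a/\lambda$.
> 3. If $|g_j(x)-1|<\varepsilon$ for all facet terms, end the round. Otherwise set $u_j=g_j(x)-1$ for all terms, and *repair* by repeating:
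>    - (a) *Re-anchor* each $j$ with $|u_j|\ge\varepsilon$, one at a time: set $s_j\leftarrow s_j/(1-\lambda u_j)$, $u_j\leftarrow0$ and $E\leftarrow E+1$, and update $H$.
>    - (b) Set $x=\arg\min M$ and $u_j^*=g_j(x)-1$. If $\|u^*\|_\infty<\varepsilon$, end the round.
>    - (c) Move $u$ along the segment towards $u^*$ until $\|u\|_\infty$ first equals $\varepsilon$.
>
> As soon as $E$ reaches $N$, end the round and start a new epoch.

**Remark 3.** A round without a repair reads no past sample. Each pass through the repair loop reads all stored samples, but it also increases $E$. There are therefore at most $N=O(k\log(e+n))$ such passes in an epoch, however long the epoch is.

### 4.2 Randomized Algorithm

The second algorithm always keeps the tangent of a loss, and keeps the remainder only with a probability given by its leverage.

> **Algorithm 2 (Bounded Memory).** Run Algorithm 1 with $m=0$, $\gamma=1/4$ and $N=\lceil R'/\kappa\rceil$, where $R'=2wk\log(e+n)$. Replace step 2 by the following.
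>
> Let $p=\max(a^\top H^{-1}a,\,1/n)$. Set $v=1/p$ with probability $p$, and $v=0$ otherwise. Add $(1-v)[-\log f_i(x_i)-a^\top(\theta-x_i)]$ to $A(\theta)$. Set $H\leftarrow H+vaa^\top$, and then $x\leftarrow x+H^{-1}a/\lambda$. If $v>0$, store $f_i$ with weight $v$ and anchor $f_i(x_i)$, and increase $E$ by one.

Lemma 3 below shows that $p\le1$. In the proofs we treat an insertion in Algorithm 1 as the case $v=1$.

## 5 Conclusion

For affine likelihoods on polytopes with $O(d)$ facets, the worst-case regret order of the mixture strategy is attainable at nearly the cost of a matrix–vector product per sample. The same algorithm retains the benefit of source data and needs no i.i.d. assumption.

The constants are large and have not been optimized, and we have not analyzed finite-precision arithmetic. It remains to replace $k$ by $d$ for general convex sets. Logistic regression also needs further work, since Corollary 1 covers it only with a poor value of $\alpha$.

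## 6 Proofs

Write $\varphi(z)=z-1-\log z\ge0$. Our constants satisfy $\lambda\ge1/2$, $\varepsilon\le1/20$, $4/w\le\varepsilon$ and $2/w\le\kappa$. We repeatedly use the identity $\det(C+caa^\top)=(1+c\,a^\top C^{-1}a)\det C$.

### 6.1 Two Preliminary Lemmas

**Lemma 1.** Let $q$ be admissible and $\theta$ interior. For $\theta'\in\mathbb R^d$, the ratio $q(\theta')/q(\theta)$ is a convex combination of the ratios $b_l(\theta')/b_l(\theta)$, with coefficients independent of $\theta'$. Moreover,
$$
\frac{\nabla q\nabla q^\top}{q(\theta)^2}\preceq\frac1w\nabla^2F_0(\theta),\qquad\text{and}\qquad q\le k\,q(\hat\theta_0)\ \text{ on }\Lambda .
$$

*Proof.* Since $\nabla F_0(\hat\theta_0)=0$, the affine function $\sum_lb_l/b_l(\hat\theta_0)$ is identically $k$. By the affine Farkas lemma, $q$ is a nonnegative combination of the $b_l$ and the constant 1. Hence $q=\sum_lc_lb_l$ with all $c_l\ge0$. The first claim follows, with coefficients $c_lb_l(\theta)/q(\theta)$.

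The vector $\nabla q/q(\theta)$ is the same convex combination of the vectors $\nabla b_l/b_l(\theta)$, so Jensen's inequality gives the matrix bound. The last claim holds because $b_l/b_l(\hat\theta_0)\le k$ on $\Lambda$. ∎

**Lemma 2.** Let $B=\sum_l\beta_l\beta_l^\top\succ0$ and $C=B+\sum_jw_ja_ja_j^\top$, where $a_ja_j^\top\preceq(2/w)B$. Obtain $C'$ by multiplying each $\beta_l$ by $c_l>0$ and each $a_j$ by $c_j>0$. Then
$$
\log\frac{\det C}{\det C'}\le\sum_{j:\,c_j<1}\frac{2w_j}w+\sum_{l:\,c_l<1}2\log\frac1{c_l}.
$$

*Proof.* First delete from $C$, one at a time, the summands $w_ja_ja_j^\top$ with $c_j<1$. The remaining matrix always dominates $B$, so each deletion divides the determinant by at most $1+2w_j/w$.

Next rescale, one at a time, the $\beta_l$ with $c_l<1$. The current matrix $\tilde C$ dominates $\beta_l\beta_l^\top$, so its determinant is multiplied by $1-(1-c_l^2)\beta_l^\top\tilde C^{-1}\beta_l\ge c_l^2$. The final matrix is dominated by $C'$. ∎

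### 6.2 The Potential

Call a vector $u$, indexed by the terms, *balanced* if
$$
\sum_jw_j(1-\lambda u_j)\nabla g_j=\nabla A .
$$
For balanced $u$, the quantity
$$
D(u)=A(\theta)-\sum_jw_j\Big[\log s_j+(1-\lambda u_j)(g_j(\theta)-1)+\frac\lambda2u_j^2\Big]
$$
does not depend on $\theta$. Direct subtraction gives
$$
M(\theta)-D(u)=\frac\lambda2\sum_jw_j\big(g_j(\theta)-1-u_j\big)^2. \tag{1}
$$
If $\theta$ is interior and $\|u\|_\infty\le\gamma/2$, it also gives
$$
F(\theta)-D(u)=\sum_jw_j\Big[\varphi\big((1-\lambda u_j)g_j(\theta)\big)+\psi(u_j)\Big], \tag{2}
$$
where $\psi(z)=\lambda z^2/2-\varphi(1-\lambda z)$. Since $\varphi(1-y)\le y^2/(2(1-|y|))$ for $|y|<1$,
$$
\psi(z)\ge\frac{\lambda z^2}2\Big(1-\frac{\lambda}{1-\gamma/2}\Big)\ge\frac{\gamma z^2}8\qquad\text{for }|z|\le\gamma/2 . \tag{3}
$$

We record two consequences.

**(P1)** At the minimizer $x$ of $M$, the vector $u^*=(g_j(x)-1)_j$ is balanced, because $\nabla M(x)=0$. By (1) with $\theta=x$, we have $D(u^*)=\min M$. The same identity shows that moving a balanced $u$ towards $u^*$ does not decrease $D$. This move also preserves balance.

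**(P2)** Re-anchoring term $j$ leaves the function $(1-\lambda u_j)g_j$ unchanged, so it preserves balance. It also leaves $F$ unchanged. If $\|u\|_\infty\le\gamma/2$, then by (2) and (3) it increases $D$ by
$$
w_j\psi(u_j)\ge w_j\gamma\varepsilon^2/8=2\kappa w_j .
$$

Outside repairs we let $u=u^*$. At the start of an epoch, $\nabla M(x)=\nabla F(x)=0$, and so
$$
u=0,\qquad D=\min F,\qquad H=\nabla^2F(x). \tag{4}
$$
An insertion adds to $M$ the function
$$
-\log f_i(x_i)-a^\top(\theta-x_i)+\tfrac{\lambda v}2\big(a^\top(\theta-x_i)\big)^2 .
$$
The update in step 2 therefore produces the new minimizer. With $\tau=a^\top H^{-1}a$ computed before the insertion,
$$
D\ \text{ changes by }-\log f_i(x_i)-\frac{\tau}{2\lambda(1+v\tau)},\qquad \log\det H\ \text{ changes by }\log(1+v\tau). \tag{5}
$$

Let $B$ be the part of $H$ contributed by the facet terms.

**Lemma 3 (Invariants).** Every prediction is an interior point. At the time of a prediction, every data term, including the one about to be inserted, satisfies
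$$
\nabla g_j\nabla g_j^\top\preceq(2/w)B. \tag{6}
$$
At all times, $u$ is balanced and $\|u\|_\infty\le\gamma/2$.

*Proof.* At each prediction, all facet terms have $|g_l(x)-1|<\varepsilon$. Thus $x$ is interior.

Consider the predictions made since the latest repair or epoch start. No anchor changes during this period. Each data term satisfies $|g_j-1|<\varepsilon$ at one of these predictions: either the first one, or the one at which the term was inserted. Between any two of them, each facet function changes by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$. By Lemma 1, so does $g_j$. Hence, at the current prediction,
$$
1-4\varepsilon\le\frac{(1-\varepsilon)^2}{1+\varepsilon}\le g_j(x)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\le1+4\varepsilon .
$$
Lemma 1 now gives
$$
\nabla g_j\nabla g_j^\top\preceq\frac{(1+4\varepsilon)^2}{(1-\varepsilon)^2}\cdot\frac Bw\preceq\frac{2B}w .
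$$
This proves (6). The same bound holds for $aa^\top$, and trivially for the facet terms.

Let $H'\succeq B$ be the matrix after the insertion. By the Cauchy–Schwarz inequality, the insertion changes each $g_j(x)$ by
$$
|\nabla g_j^\top H'^{-1}a|/\lambda\le4/w\le\varepsilon .
$$
So $\|u\|_\infty\le5\varepsilon=\gamma/2$ after the insertion. The repair steps preserve this bound, and they preserve balance by (P1) and (P2). ∎

For $\mu\in[0,1]$, define the potential
$$
\Psi=D(u)+\mu\log\det H .
$$

**Lemma 4 (Gain from a Repair).** A repair, whether completed or stopped by the counter, increases $\Psi$ by at least $\kappa$ times its number of re-anchorings.

*Proof.* Apply Lemma 2 with $C$ and $C'$ the matrices $H$ at the beginning and end of the repair. Its hypothesis is (6). Each re-anchoring multiplies one vector $\nabla g_j$ by $1-\lambda u_j\ge3/4$.

The total decrease of $\log\det H$ is thus at most $2w_j/w$ for each re-anchoring of a data term, plus $2\log(4/3)$ for each re-anchoring of a facet term. Facet terms have $w_j=w$, so in both cases the charge is at most $2w_j/w\le\kappa w_j$.

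By (P1) and (P2), $D$ gains at least $2\kappa w_j$ for each re-anchoring and never decreases during the repair. Finally, $w_j\ge1$. ∎

**Lemma 5 (Upper Bound for an Epoch).** Let the subscripts "in" and "out" denote the beginning and end of an epoch. For every interior $\theta$,
$$
\Psi_{\rm out}-\Psi_{\rm in}\le F_{\rm out}(\theta)-F_{\rm in}(\theta)+(1+\gamma)\big(F_{\rm in}(\theta)-\min F_{\rm in}\big)+\mu\log\frac{\det\nabla^2F_{\rm out}(\theta)}{\det\nabla^2F_{\rm in}(\theta)}+4\gamma d .
$$

*Proof.* *End of the epoch.* Put $a_j=\nabla q_j/q_j(\theta)$ and abbreviate $g_j=g_j(\theta)$. Then $\nabla^2F_{\rm out}(\theta)=\sum_jw_ja_ja_j^\top$, and
$$
H\preceq e^{2\gamma}\nabla^2F_{\rm out}(\theta)+\sum_{j:\,g_j>e^\gamma}w_jg_j^2a_ja_j^\top .
$$
Add the last summands one at a time. Lemma 1 gives $a_ja_j^\top\preceq\nabla^2F_{\rm out}(\theta)/w$, so each addition increases the log-determinant by at most
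$$
\log(1+w_jg_j^2/w)\le w_j\log(1+g_j^2/w)\le w_jg_j/\sqrt w .
$$
For such $j$, let $z_j=(1-\lambda u_j)g_j$. Then $g_j\le4z_j/3$ and $z_j\ge(1-\gamma/2)(1+\gamma)\ge1+\gamma/4$. Consequently
$$
\frac{g_j}{\sqrt w}\le\frac{\gamma^2z_j}{48}\le\frac{z_j}2\Big(\frac{\gamma}{4+\gamma}\Big)^2\le\frac{(z_j-1)^2}{2z_j}\le\varphi(z_j).
$$
By (2) and (3), these increases total at most $F_{\rm out}(\theta)-D(u)$. Since $\mu\le1$,
$$
\Psi_{\rm out}\le F_{\rm out}(\theta)+\mu\log\det\nabla^2F_{\rm out}(\theta)+2\gamma d . \tag{7}
$$

*Beginning of the epoch.* Let $x$ minimize $F_{\rm in}$, and now put $z_j=q_j(\theta)/q_j(x)$. By (2) and (4),
$$
F_{\rm in}(\theta)-\min F_{\rm in}=\sum_jw_j\varphi(z_j).
$$
Apply Lemma 2 to $C=\nabla^2F_{\rm in}(\theta)$ and $C'=e^{2\gamma}\nabla^2F_{\rm in}(x)$. Its hypothesis follows from Lemma 1, and the factors are $e^\gamma z_j$.

Only terms with $z_j=e^{-y}$ and $y>\gamma$ contribute. The function $y\mapsto\varphi(e^{-y})$ is convex, vanishes at zero, and is at least $\gamma^2/3$ at $y=\gamma$. These terms therefore have $\varphi(z_j)\ge\gamma y/3$. A data term contributes $2w_j/w$, and a facet term contributes at most $2y$. Both amounts are at most $\gamma w_j\varphi(z_j)$. Using (4),
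$$
\Psi_{\rm in}\ge\min F_{\rm in}+\mu\log\det\nabla^2F_{\rm in}(\theta)-\gamma\big(F_{\rm in}(\theta)-\min F_{\rm in}\big)-2\gamma d .
$$
Subtracting this from (7) proves the lemma. ∎

### 6.3 Proof of Theorems 1 and 3

**Regret.** Take $\mu=1/(2\lambda)$. Since $\log(1+\tau)\ge\tau/(1+\tau)$, equation (5) with $v=1$ shows that an insertion changes $\Psi$ by at least the learner's loss. By Lemmas 4 and 5, an epoch with rounds $\mathcal I$ and final counter $E$ satisfies
$$
\sum_{i\in\mathcal I}\log\frac{f_i(\theta)}{f_i(x_i)}+\kappa E\le(1+\gamma)\big(F_{\rm in}(\theta)-\min F_{\rm in}\big)+\frac1{2\lambda}\log\frac{\det\nabla^2F_{\rm out}(\theta)}{\det\nabla^2F_{\rm in}(\theta)}+4\gamma d . \tag{8}
$$

Consider an epoch without source data, so that $F_{\rm in}=F_0$. Given any $\theta^*\in\Lambda$, take the interior point
$$
\theta=\frac{n\theta^*+k\hat\theta_0}{n+k}. \tag{9}
$$
It has three properties.

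- Since $f_i(\theta)\ge\frac n{n+k}f_i(\theta^*)$, replacing $\theta$ by $\theta^*$ increases the regret by at most $k$.
- Since $b_l(\theta)\ge\frac k{n+k}b_l(\hat\theta_0)$, we have $F_0(\theta)-\min F_0\le wk\log(1+n/k)$.
- By Lemma 1, the matrix $\nabla^2F_0(\theta)^{-1}\nabla^2F_{\rm out}(\theta)$ has trace at most $d+n$. Its log-determinant is therefore at most $d\log(1+n/d)\le k\log(1+n/k)$.

Substituting into (8) gives
$$
\sum_{i\in\mathcal I}\log\frac{f_i(\theta^*)}{f_i(x_i)}\le\Big(\tfrac32w+1\Big)k\log(1+n/k)+3k-\kappa E\le\bar R-\kappa E .
$$
Every epoch except the last has $\kappa E=\kappa N\ge\bar R$. The epochs without source data thus have total regret at most $\bar R$. This proves the regret bound of Theorem 1.

For Theorem 3, apply (8) to the first epoch. There $F_{\rm in}=F_s$ and $\nabla^2F_{\rm out}\preceq\nabla^2F_{st}$, so its regret is at most the claimed bound minus $\kappa E$. If further epochs occur, then $\kappa E\ge\bar R$, which covers their total regret.

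**Running time.** Forming and inverting the two initial matrices costs $O((m+k)d^2)$. A restart copies a saved state in $O(kd)$ operations.

We maintain $H^{-1}$ by the Sherman–Morrison formula, at cost $O(d^2)$ per insertion or re-anchoring. A round costs $O(kd)$ apart from its repair. With $K$ terms, steps (b) and (c) cost $O(Kd)$, since minimizing $M$ takes one Newton step. Each pass of the repair loop contains at least one re-anchoring.

An epoch with $r$ rounds, $m'$ source terms and $E'$ re-anchorings therefore costs
$$
O\big(rkd+E'(m'+r+k)d\big),\qquad E'\le N=O(k\log(n+k)). \tag{10}
$$
The first epoch is within the claimed budget, and so is the sum of $rkd+E'rd$ over all epochs. It remains to bound the sum of $E'kd$ over epochs without source data.

In such an epoch, $D$ starts at $F_0(\hat\theta_0)$. By (2), it ends at no more than $F_{\rm out}(\hat\theta_0)$. By (5), each insertion changes it by at least $-\log f_i(x_i)-1$. By (P1) and (P2), repairs add at least $2\kappa E'$. Let $\tilde\ell_i$ be the function added to $F$ in round $i$. Then
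$$
2\kappa E'\le\sum_{i\in\mathcal I}\big[\tilde\ell_i(\hat\theta_0)+\log f_i(x_i)+1\big]. \tag{11}
$$
In Algorithm 1, $\tilde\ell_i=-\log f_i$, so Lemma 1 bounds each summand by $1+\log k$. The remaining cost is $O(nkd(1+\log k))$. ∎

### 6.4 Proof of Corollary 1

Give Algorithm 1 the function $f_i(\theta)=1-\alpha\nabla\ell_i(x_i)^\top(\theta-x_i)$. Concavity of $e^{-\alpha\ell_i}$ yields
$$
f_i(\theta)\ge e^{\alpha(\ell_i(x_i)-\ell_i(\theta))}\qquad\text{on }\Lambda .
$$
Thus $f_i$ is admissible, $f_i(x_i)=1$, and $\alpha\sum_i(\ell_i(x_i)-\ell_i(\theta))\le R_n(\theta)\le\bar R$. ∎

### 6.5 Proof of Theorem 2

Now $\lambda=3/4$, and we take $\mu=1$. Condition on the past before the random choice in round $i$. The function added to $F$ is
$$
\tilde\ell_i(\theta)=(1-v)\big[-\log f_i(x_i)-a^\top(\theta-x_i)\big]-v\log f_i(\theta).
$$
Its conditional mean is $-\log f_i(\theta)$, because $v$ has conditional mean one.

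Since $\tau/p\le1$, we have $p\log(1+\tau/p)\ge\tau\log2$. By (5), the conditional mean change of $\Psi$ at the insertion is at least
$$
-\log f_i(x_i)+\Big(\log2-\frac23\Big)\tau\ \ge\ -\log f_i(x_i)+\frac{p-1/n}{40}.
$$
Let $S$ be the total number of counter increments over all epochs. The sample is stored with probability $p$, and $\kappa\le1/40$. Together with Lemma 4, this gives
$$
\mathbb E\sum_{\rm epochs}(\Psi_{\rm out}-\Psi_{\rm in})\ge-\mathbb E\sum_i\log f_i(x_i)+\kappa\,\mathbb ES-1 . \tag{12}
$$

Let $\theta^*$ maximize $\prod_if_i$ on $\Lambda$, and define $\theta$ by (9). Neither point is random. The data weights in an epoch total at most $n^2$, so Lemma 1 gives $\nabla^2F_{\rm out}(\theta)\preceq(1+n^2)\nabla^2F_0(\theta)$. By Lemma 5,
$$
\Psi_{\rm out}-\Psi_{\rm in}\le\sum_{i\in\mathcal I}\tilde\ell_i(\theta)+\tfrac54wk\log(1+n/k)+d\log(1+n^2)+d\le\sum_{i\in\mathcal I}\tilde\ell_i(\theta)+R' .
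$$
There are at most $1+S/N$ epochs, and $R'/N\le\kappa$. Sum over epochs, take expectations and compare with (12). This yields $\mathbb ER_n(\theta)\le R'+1$. Hence
$$
\mathbb ER_n(\theta^*)\le R'+1+k\le3wk\log(e+n).
$$

At most $N+k$ terms are stored at any time. The memory is therefore $O((N+k)d)$, and one round costs $O(N(N+k)d)$. Bounds (10) and (11) remain valid, and each summand of (11) has conditional mean at most $1+\log k$. This gives the expected total cost. ∎

### 6.6 Proof of Theorem 4

We bound the expectation of each term in Theorem 3.

**The mismatch term.** Let $\hat\theta_{-i}$ minimize $F_s$ with $h_i$ omitted. For each term $j$ of $F_s$, put $z_j=q_j(\hat\theta_{-i})/q_j(\hat\theta_s)$, where the index $j=i$ denotes the omitted sample. Stationarity at the two minimizers gives
$$
\sum_jw_j(z_j-1)=0,\qquad\sum_{j\ne i}w_j(1/z_j-1)=0 .
$$
Adding these equations,
$$
\sum_{j\ne i}w_j\frac{(z_j-1)^2}{z_j}=1-z_i=:\delta\in[0,1).
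$$
The facet terms have weight $w\ge65536$, so their ratios lie in $[0.9,1.1]$. By Lemma 1, all the $z_j$ lie in this interval.

Put $y=\hat\theta_{-i}-\hat\theta_s$, $V=\nabla^2F_s(\hat\theta_s)$ and $\tau_i=\nabla h_i^\top V^{-1}\nabla h_i/h_i(\hat\theta_s)^2$. Then
$$
y^\top Vy=\sum_jw_j(z_j-1)^2\le1.1\delta+\delta^2\le1.2\delta .
$$
The Cauchy–Schwarz inequality gives $\delta^2\le\tau_i\,y^\top Vy$. Hence $\delta\le1.2\tau_i$ and $-\log z_i\le\delta/0.9\le2\tau_i$. Also, $\sum_i\tau_i\le d$.

The point $\hat\theta_{-i}$ is independent of $Z_i$, so Jensen's inequality gives $\mathbb E\log[h_i(\hat\theta_{-i})/h_i(\theta^*)]\le0$. Summing over $i$,
$$
\mathbb E\Delta(\theta^*)\le F_0(\theta^*)-\min F_0+2d=\log\frac{\omega(\hat\theta_0)}{\omega(\theta^*)}+2d . \tag{13}
$$

**The determinants.** By concavity of the log-determinant,
$$
\mathbb E\log\det\nabla^2F_{st}(\theta^*)\le\log\det(J_0+J_s+J_t). \tag{14}
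$$
For the denominator, put $a_i=\nabla h_i/h_i(\theta^*)$, $C=J_0+\sum_ia_ia_i^\top$ and $C_{-i}=C-a_ia_i^\top$. Lemma 1 gives $a_i^\top C_{-i}^{-1}a_i\le1/w$. By independence and the Sherman–Morrison formula,
$$
\mathbb E\operatorname{tr}\big(C^{-1}\,\mathbb E[a_ia_i^\top]\big)\le\mathbb E\,a_i^\top C_{-i}^{-1}a_i\le(1+1/w)\,\mathbb E\,a_i^\top C^{-1}a_i .
$$
Summing over $i$ and adding $\mathbb E\operatorname{tr}(C^{-1}J_0)$ gives $\mathbb E\operatorname{tr}(C^{-1}\mathbb EC)\le(1+1/w)d$. Since $\log\det(C^{-1}\mathbb EC)\le\operatorname{tr}(C^{-1}\mathbb EC)-d$,
$$
\mathbb E\log\det\nabla^2F_s(\theta^*)\ge\log\det(J_0+J_s)-d/w . \tag{15}
$$
Insert (13)–(15) into Theorem 3. The remaining constants total at most $2(1+\gamma)d+d/w+4\gamma d\le6d$. ∎

### 6.7 Proof of Proposition 1

Let $x_i'$ and $x_i''$ be the predictions of the two copies. Let $W_i'=\prod_{r<i}f_r(x_r')$, and define $W_i''$ likewise. Predict
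$$
x_i=\frac{W_i'x_i'+W_i''x_i''}{W_i'+W_i''}\in\Lambda .
$$
Because each $f_i$ is affine, the product telescopes to $\prod_if_i(x_i)=(W'_{n+1}+W''_{n+1})/2$. Taking logarithms proves the claim. ∎
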